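# Categorization from a Selective Memory: When Exemplar Models Match and When They Maximize

Claude

*Autonomous unpublished manuscript*

Exemplar models are known to approach probability matching when the stored exemplars are a random sample and the similarity gradient narrows at a suitable rate. This article extends that result to memories in which storage depends on earlier trials, on the response, and on the feedback. First, suppose the probability of storage is the product of a factor that depends arbitrarily on the stimulus and the past and a factor fixed by the response and feedback, both bounded away from zero. Under the usual conditions on the gradient, and for arbitrary category distributions, the response probabilities are shown to converge in mean to an explicit eigenvector. Probability matching is a special case. Second, suppose that correct trials are always stored and that an error on trial $n$ is stored with probability $\varepsilon_n$. For gradients that narrow in a regular, monotone way, we give a necessary and sufficient condition on $\varepsilon_n$ for the error rate to approach the optimal rate in every task with bounded, almost everywhere continuous category densities. Thus, an exemplar model can become fully optimal without any change in its response rule.

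&nbsp;

An exemplar model of categorization has three parts. An encoding rule determines which stimuli enter memory, a similarity function compares a new stimulus with the stored exemplars, and a response rule converts the summed similarities into response probabilities (Medin & Schaffer, 1978; Nosofsky, 1986).

Ashby and Alfonso-Reese (1995) showed that the summed similarities are proportional to kernel estimates of the category probability density functions (pdfs), weighted by estimated baserates. Their main conclusion (see their Theorems 2, 7, and 12) was that, for continuous pdfs and a suitable growth of discriminability, the response probabilities converge to the posterior probabilities of the categories.

This conclusion has two limitations, both of which they noted. First, the stored exemplars must be a random sample. This rules out a subject who is more likely to remember a novel stimulus, or one that led to a reward. Second, the limiting behavior is probability matching, whose error rate can be nearly twice the optimal rate.

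This article shows that the two limitations are related. When encoding is selective, the summed similarities need not estimate the category pdfs, because memory controls the responses and the responses control memory. Nevertheless, the limiting behavior can be found exactly for a large class of encoding rules. For some of these rules, the cost of probability matching disappears.

The first section defines the model and reviews what is known under random sampling. The second finds the limit when the encoding probabilities are bounded away from zero. The third lets the encoding of errors fade and, for regular schedules and bounded, almost everywhere continuous pdfs, determines exactly when performance becomes optimal. The last section discusses implications and limitations. Proofs appear in the Appendix.

## EXEMPLAR MODELS

Consider a task with $J\ge2$ categories. On trial $n$ the subject sees a stimulus $X_n\in\mathbb R^m$, gives a response $R_n$, and is told the category $Y_n$. The pairs $(X_n,Y_n)$ have a common distribution, and each is independent of all earlier events. Let $\mu$ be the distribution of $X_n$, and let $M(x)$ be the vector of posterior probabilities $M_j(x)=\Pr(Y_n=j\mid X_n=x)$. For $u\in\mathbb R^J$ we write $|u|=\sum_j|u_j|$.

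When the categories have pdfs, $f_j$ denotes the pdf of category $j$ multiplied by its baserate. In that case $f=\sum_jf_j$ and $M_j=f_j/f$. Table 1 collects the main notation.

**TABLE 1. Principal Notation**

| Symbol | Description |
|---|---|
| $M(x)$ | posterior probabilities of the categories |
| $\eta_n(x,y)$ | similarity after $n$ trials |
| $h_{n,k}$, $V_n$ | kernel width on dimension $k$; product of the widths |
| $S_n(x)$, $P_n(x)$ | summed similarities; response probabilities |
| $L_n$, $L^*$ | error rate of the model; optimal error rate |
| $g_n(x)$, $\pi_{ji}$ | factors of the encoding probability |
| $v(x)$ | limiting response probabilities |
| $\varepsilon_n$ | probability of encoding after an error |
| $\rho_{n,k}$ | reach on dimension $k$ |

Similarity is defined as in the generalized context model (Nosofsky, 1986). Fix real exponents $r\ge1$ and $\alpha\ge1$, not necessarily equal. Suppose that after $n$ trials the discriminability is $C_n>0$ and the attention weights are $w_{n,k}>0$. These are nonrandom. Define

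$$h_{n,k}=\frac{1}{C_nw_{n,k}^{1/r}},\qquad H_n=\operatorname{diag}(h_{n,1},\dots,h_{n,m}),\qquad V_n=\prod_{k=1}^mh_{n,k}.$$

We call the sequence $H_n$ the *schedule*. The similarity between $x$ and $y$ is

$$\eta_n(x,y)=K\big(H_n^{-1}(x-y)\big),\qquad K(u)=\exp(-\|u\|_r^\alpha).$$

DEFINITION 1. Let $S_{n,j}(x)$ be the sum of $\eta_n(x,X_i)$ over those trials $i\le n$ on which $Y_i=j$ and the exemplar was stored. In the *exemplar model*, the response on trial $n+1$ is drawn from $P_n(X_{n+1})$, where

$$P_{n,j}(x)=\frac{S_{n,j}(x)}{|S_n(x)|}.\tag{1}$$

Given the stimulus and the past, this draw is independent of $Y_{n+1}$. While memory is empty, $P_{n,j}=1/J$.

The error rate after $n$ trials and the smallest error rate of any classifier are

$$L_n=1-\int\sum_jM_jP_{n,j}\,d\mu,\qquad L^*=1-\int\max_jM_j\,d\mu.$$

Ashby and Alfonso-Reese (1995) derived their conditions on $C_n$ and $w_{n,k}$ from the requirements

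$$h_{n,k}\to0\ \text{ for every }k,\qquad nV_n\to\infty.\tag{2}$$

With two categories, $r=\alpha\in\{1,2\}$, continuous pdfs, and random sampling, they concluded that $P_n(x)\to M(x)$ in probability. They called this *reasonable agreement* with probability matching.

Under random sampling, Eq. (1) is the kernel regression estimator, and more is known. With a common width on all dimensions, it is consistent for every distribution, both in mean (Devroye & Wagner, 1980; Spiegelman & Sacks, 1980; Devroye & Krzyżak, 1989) and at almost every stimulus (Greblicki, Krzyżak, & Pawlak, 1984). Related estimators have been studied for arbitrary stimulus sequences (Kulkarni, Posner, & Sandilya, 2002) and under selective sampling (Dasgupta, 2012). In this work, whether an observation is retained does not depend on its own label, and so the retained labels still follow $M$.

## CATEGORIZATION AS EIGENVECTOR ESTIMATION

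Many learning models use the outcome of a trial to decide what is retained. Examples include instance-based algorithms (Aha, Kibler, & Albert, 1991), exemplar models of speech that discard misclassified tokens (Tupper, 2015), and a neural version of exemplar theory based on synaptic plasticity (Ashby & Rosedahl, 2017). The next definition adds this possibility to the exemplar model.

DEFINITION 2. Encoding is *selective* if, given the past, $X_n=x$, $Y_n=j$, and $R_n=i$, the exemplar is stored with probability

$$g_n(x)\,\pi_{ji}.$$

Here $\Pi=(\pi_{ji})$ is a fixed matrix with entries in $(0,1]$. The factor $g_n(x)$ is any measurable function of $x$ and the first $n-1$ trials with values in $[g_*,1]$, for some constant $g_*>0$.

For example, $g_n(x)$ may decrease with the similarity of $x$ to the exemplars already stored. It need not converge. The encoding rule of Ashby and Alfonso-Reese is the case $g_n=1$, $\pi_{ji}=\pi$.

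Let $\Lambda(x)$ be the matrix with entries $\Lambda_{ji}(x)=M_j(x)\pi_{ji}$. Each of its rows is either zero or strictly positive. Perron's theorem, applied to the categories with $M_j(x)>0$, shows that exactly one probability vector $v(x)$ is an eigenvector:

$$\Lambda(x)v(x)=\lambda(x)v(x).\tag{3}$$

THEOREM 1. *Consider the exemplar model with selective encoding and a schedule that satisfies Eq. (2).*

(a) *For arbitrary category distributions,*
$$E\int|P_n(x)-v(x)|\,\mu(dx)\to0.$$

(b) *If the categories have bounded pdfs, then $P_n(x)\to v(x)$ in probability at every $x$ where all the pdfs are continuous and $f(x)>0$.*

The limit does not involve $g_n$. Thus, a dependence of this factor on similarity has no lasting effect, even though it destroys random sampling. A dependence on feedback can have a lasting effect.

COROLLARY 1. *Under the conditions of Theorem 1:*

(a) *The limit is probability matching in every task if and only if all rows of $\Pi$ are equal.*

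(b) *If $\pi_{jj}=1$ and $\pi_{ji}=\varepsilon$ for $i\ne j$, where $0<\varepsilon<1$, then for arbitrary category distributions*
$$\lim_{n\to\infty}EL_n\le\frac{L^*}{1-\varepsilon}.$$

With constant encoding, Theorem 1 gives the known distribution-free consistency in mean and, for bounded pdfs, the conclusion of Ashby and Alfonso-Reese. In that case the limiting error rate equals that of the nearest neighbor rule, which can be nearly $2L^*$ (Cover & Hart, 1967). Corollary 1(b) replaces the factor 2 by a factor as close to 1 as desired. For example, at a stimulus with $M=(.7,.3)$, the optimal error rate is .30 and probability matching gives .42. Selective encoding with $\varepsilon=.1$ gives about .33.

If there is only one stimulus and $g_n=1$, the model is a generalized Pólya urn, and convergence to an eigenvector is classical (Athreya & Karlin, 1968). Urns with a continuum of colors and a fixed replacement rule have also been analyzed (Mailler & Villemonais, 2020). In Theorem 1 there is in effect an urn at every stimulus. The urns interact through a kernel that keeps changing, and no smoothness of $M$ is assumed in part (a).

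## MATCHING VERSUS MAXIMIZING

Corollary 1 suggests that performance might become optimal if errors were stored less and less often.

DEFINITION 3. Let $\varepsilon_1,\varepsilon_2,\dots$ be any fixed numbers in $[0,1]$. Encoding is *reward gated* if the exemplar of trial $n$ is always stored after a correct response, and is stored with probability $\varepsilon_n$ after an error. In either case it is stored with its correct label.

Reward gating carries a risk. Where the best category has no stored exemplars, its response is rarely given, and so it is rarely rewarded. The subject can recover by storing an error in that region, or by generalizing gradually from exemplars stored elsewhere. The second route becomes slower as the gradient narrows. The next definition measures how far it can extend.

DEFINITION 4. A schedule is *regular* if each $h_{n,k}$ is nonincreasing in $n$ and tends to zero, $nV_n$ is nondecreasing, and $nV_n/\log n\to\infty$. Its *reach* on dimension $k$ at trial $n$ is

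$$\rho_{n,k}=\sum_{i=n}^\infty\frac{h_{i,k}}{i},$$

which may be infinite.

Call a task *standard* if every category has a bounded pdf that is continuous almost everywhere. This includes normal categories, their finite mixtures, and categories that are uniform on rectangles.

THEOREM 2. *Fix $m\ge1$ and $J\ge2$, and consider the exemplar model with reward-gated encoding and a regular schedule. The following statements are equivalent.*

(i) *In every standard task, $L_n\to L^*$ with probability 1.*

(ii) *In every standard task, $EL_n\to L^*$.*

(iii) *The encoding probabilities satisfy*

$$\frac1n\sum_{i=1}^n\varepsilon_i\to0\qquad\text{and}\qquad\sum_{n=1}^\infty\varepsilon_n\prod_{k=1}^m\min(1,\rho_{n,k})=\infty.\tag{4}$$

*Moreover, suppose Eq. (4) holds and the task is standard. At each $x$ where all the pdfs are continuous and $f(x)>0$, the total response probability of the categories that maximize $M_j(x)$ converges to 1 with probability 1.*

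The first condition in Eq. (4) makes stored errors a vanishing part of memory. The second ensures that every stimulus is, infinitely often, within reach of a newly stored exemplar of its best category. The proof shows that each such exemplar has a chance, bounded away from zero, of starting a cluster that travels to the stimulus and comes to dominate the response there.

COROLLARY 2. *Consider reward-gated encoding.*

(a) *Let $h_{n,k}=n^{-\beta_k}$, with all $\beta_k>0$ and $\sum_k\beta_k<1$, and let $\varepsilon_n=n^{-a}$ with $a\ge0$. Then statement (i) of Theorem 2 holds if and only if*
$$0<a\le1-\sum_k\beta_k.$$

(b) *Suppose the schedule is regular, $\sum_nh_{n,k}/n=\infty$ for every $k$, and $\varepsilon_n\to0$. Then statement (i) holds if and only if $\sum_n\varepsilon_n=\infty$.*

Part (b) shows why the criterion involves the reach and not the width. Suppose $m=2$, $\varepsilon_n=1/n$, and $h_{n,k}=1/\log(n+10)$. In a standard task, only finitely many errors are ever stored within one current kernel width of any given stimulus, because $\sum\varepsilon_nV_n<\infty$. Even so, performance becomes optimal.

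With a single stimulus, it is known that reinforcing only successful responses leads to maximizing, provided that every response starts with positive strength (Beggs, 2005). Theorem 2 shows that a continuum of stimuli imposes a lasting requirement: errors must continue to be stored, at a rate set by the schedule. Optimal performance with continuous stimuli is also attained by nonparametric bandit algorithms (Yang & Zhu, 2002; Qian & Yang, 2016). Those algorithms estimate the success rate of each response from both successes and failures, and they choose the highest estimate except when exploring. The present model uses only Eq. (1). To our knowledge, the criterion in Eq. (4) is new.

## DISCUSSION

The probability matching predicted by exemplar models is usually attributed to the response rule. The results above show that it depends equally on the encoding rule. With Eq. (1) unchanged, the model matches when encoding ignores feedback, and it comes close to maximizing when rewarded trials are strongly favored. Under the conditions of Theorem 2, it maximizes exactly in the limit. Nearly deterministic responding by practiced subjects is therefore not, by itself, evidence against Eq. (1).

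Theorem 1 also suggests an experimental contrast. A manipulation that changes only the memorability of stimuli acts through $g_n$ and should leave the asymptote unchanged. A manipulation that changes the relative memorability of correct and incorrect trials should move the asymptote according to Eq. (3).

Several restrictions should be kept in mind. The results are asymptotic, and the schedule is fixed in advance. Theorem 1 requires positive encoding probabilities, so it does not cover a subject who stores only errors. Theorem 2 is proved only for regular schedules and standard tasks. Finally, when the series in Eq. (4) converges, we show that learning fails with positive probability in a particular task. We do not show that it fails in every task.

## APPENDIX

Let $\mathcal F_n$ denote the history of the first $n$ trials. The letters $c$ and $c'$ denote positive constants that may change from line to line. The kernel $K$ is positive, Lipschitz, and even in each coordinate. It also satisfies

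$$K(u)\le e^{1-\|u\|_\infty}.\tag{A-1}$$

Define

$$Z_n(x)=\int\eta_n(x,y)\,\mu(dy),\qquad T_n\phi(x)=\frac1{Z_n(x)}\int\eta_n(x,y)\phi(y)\,\mu(dy),$$

$$\omega_n(x)=\frac1{Z_n(x)}\int\eta_n(x,y)\,|M(y)-M(x)|\,\mu(dy).$$

The first lemma is the standard covering argument for kernel estimators (see Devroye & Krzyżak, 1989), written for unequal widths.

LEMMA 1. *Under Eq. (2),* (a) *$\int T_n\phi\,d\mu\le c\int\phi\,d\mu$ for all $\phi\ge0$;* (b) *$\int\omega_n\,d\mu\to0$; and* (c) *$nZ_n\to\infty$ in $\mu$-measure.*

*Proof.* Partition $\mathbb R^m$ into a grid of cells with sides $h_{n,k}$. If $x$ lies in cell $Q$, then $Z_n(x)\ge c\mu(Q)$. Summing over cells and using Eq. (A-1) gives, for all $y$, $n$, and $t\ge0$,

$$\int_{\|H_n^{-1}(x-y)\|_\infty\ge t}\frac{\eta_n(x,y)}{Z_n(x)}\,\mu(dx)\le\chi(t),$$

where $\chi(0)<\infty$ and $\chi(t)\to0$ as $t\to\infty$. Part (a) follows from Fubini's theorem.

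If $M$ is replaced by a bounded, uniformly continuous function $M'$, part (b) follows by splitting the integral at a large fixed $t$. By (a), this replacement changes $\int\omega_n\,d\mu$ by at most $c\int|M-M'|\,d\mu$, which can be made arbitrarily small.

For (c), a bounded set meets $O(1/V_n)$ cells. For any fixed $t$, those of mass at most $t/n$ have total mass $O(t/(nV_n))$, which tends to zero. ∎

*Proof of Theorem 1.* We use the nested cones generated by the powers of a positive matrix, as in Birkhoff (1957). For $t=0,1,\dots$, let

$$D_t(x,u)=\min_{z\ge0}|u-\Lambda(x)^tz|.$$

As a function of $u$, this is convex, positively homogeneous, 1-Lipschitz, and at most $|u|$.

Let $\pi_*=\min\pi_{ji}$. We have $|\Lambda u|\le|u|$ for all $u$, and $|\Lambda u|\ge\pi_*|u|$ for $u\ge0$. The first inequality gives $D_{t+1}(y,\Lambda(y)u)\le D_t(y,u)$. The second shows that a minimizing $z$ has $|z|\le2\pi_*^{-t}|u|$. In addition,

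$$|\Lambda(x)^tz-\Lambda(y)^tz|\le t\,|M(x)-M(y)|\,|z|.$$

Therefore, for every probability vector $u$,

$$D_{t+1}(x,\Lambda(y)u)\le D_t(y,u)+c_t|M(x)-M(y)|.\tag{A-2}$$

For fixed $n$ and $x$, replacing each term of $S_n(x)$ by its conditional expectation given the preceding trials yields

$$\bar S_n(x)=\sum_{i=1}^n\int\eta_n(x,y)\,g_i(y)\,\Lambda(y)P_{i-1}(y)\,\mu(dy).$$

Note that $|\bar S_n|\ge g_*\pi_*nZ_n$. Orthogonality of martingale differences gives $E|S_n-\bar S_n|^2\le JnZ_n$. Also, even if memory is empty,

$$\left|P_n-\frac{\bar S_n}{|\bar S_n|}\right|\le\frac{2|S_n-\bar S_n|}{|\bar S_n|}.$$

Put $e_{t,n}(x)=E\,D_t(x,P_n(x))\le1$ and $\bar e_{t,n}=n^{-1}\sum_{i=0}^{n-1}e_{t,i}$. Bound $D_{t+1}(x,\bar S_n(x))$ by convexity, homogeneity, and Eq. (A-2). Together with the three preceding inequalities, this gives

$$e_{t+1,n}\le c_t'\Big[\min\{1,(nZ_n)^{-1/2}\}+\omega_n+T_n\bar e_{t,n}\Big].\tag{A-3}$$

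Since $e_{0,n}=0$, Lemma 1 and induction on $t$ show that $\int e_{t,n}\,d\mu\to0$ for every $t$.

Let $\delta_t(x)\le2$ be the largest distance from $v(x)$ to a column of $\Lambda(x)^t$, after that column is normalized to sum to 1. By Perron's theorem, $\delta_t(x)\to0$ for every $x$. Every probability vector of the form $\Lambda(x)^tz$ with $z\ge0$ is a convex combination of these normalized columns. Hence

$$E|P_n(x)-v(x)|\le2e_{t,n}(x)+\delta_t(x).\tag{A-4}$$

Integrating, and letting first $n$ and then $t$ tend to infinity, proves (a).

For (b), take limits as $n\to\infty$ and $y\to x$ jointly. A change of variables and dominated convergence show that $Z_n(y)/V_n\to f(x)\int K$ and $\omega_n(y)\to0$. They also show that $T_n\phi_n(y)\to0$ whenever the $\phi_n$ are uniformly bounded and $\phi_n(y)\to0$ in this joint sense. That property passes from $e_{t,n}$ to $\bar e_{t,n}$. By Eq. (A-3) and induction, $e_{t,n}(y)\to0$ for every $t$. Equation (A-4) completes the proof. ∎

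*Proof of Corollary 1.* If the rows of $\Pi$ are equal, then $\Lambda M$ is proportional to $M$. Conversely, every strictly positive probability vector $M$ occurs as a constant posterior in some task. If $v=M$ in that task, then $(\Pi M)_j$ does not depend on $j$. This can hold for all such $M$ only if the rows are equal.

In (b), Eq. (3) reads $\lambda v_j=M_j[\varepsilon+(1-\varepsilon)v_j]$. If $M_j>0$, then $v_j>0$ and $\lambda v_j\ge M_jv_j$. Thus $\lambda\ge\max_jM_j$. Summing over $j$ gives

$$1-\sum_jM_jv_j=\frac{1-\lambda}{1-\varepsilon}\le\frac{1-\max_jM_j}{1-\varepsilon}.$$

Now integrate and apply Theorem 1(a). ∎

From here on the schedule is regular. Write $\kappa=\int K$ and $A_n=\kappa nV_n$. Regularity gives

$$1\le\frac{h_{i,k}}{h_{n,k}}\le\frac{V_i}{V_n}\le\frac ni\qquad(i\le n).\tag{A-5}$$

In particular, $\rho_{n,k}\ge nh_{n,k}\sum_{i\ge n}i^{-2}\ge h_{n,k}$.

Under reward gating, the conditional probability given $\mathcal F_{i-1}$ that trial $i$ stores a category $j$ exemplar in $dz$ is $q_{i,j}(z)\,dz$, where

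$$q_{i,j}(z)=f_j(z)\,[\varepsilon_i+(1-\varepsilon_i)P_{i-1,j}(z)].\tag{A-6}$$

We call this the storage intensity. The bracket is at least $\max\{\varepsilon_i,P_{i-1,j}(z)\}$.

LEMMA 2. *Consider any storage process whose intensities $q_{i,j}$ are bounded by a constant $F$. Let $U$ be bounded and $\delta>0$. For all sufficiently large $n$, with probability at least $1-n^{-2}$,*

$$\max_j\sup_{y\in U}\Big|S_{n,j}(y)-\sum_{i\le n}\int\eta_n(y,z)q_{i,j}(z)\,dz\Big|\le\delta A_n.$$

*The threshold for $n$ depends on the process only through $F$.*

*Proof.* For martingale differences bounded in absolute value by 1, with conditional variances summing to at most $w$, Freedman's (1975) inequality bounds the probability of a deviation of size $d$ by $2\exp[-d^2/(2w+2d)]$. For fixed $y$ and $j$, take $w=FA_n$ and $d=\delta A_n/2$. The resulting bound $2e^{-cA_n}$ decreases faster than any power of $n$. By Eq. (A-5), both sums are Lipschitz in $y$ with constant $O(n^2)$. A union bound over a grid of mesh $n^{-3}$ proves the lemma. ∎

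We also need a bound that is useful when few exemplars have been stored. Let $\xi_i\in[0,1]$ be finitely many adapted variables, and let $0<d\le w$. Then

$$\Pr\Big(\sum\xi_i\le w-d,\ \ \sum E[\xi_i\mid\mathcal F_{i-1}]\ge w\Big)\le e^{-d^2/(2w)}.\tag{A-7}$$

Indeed, with $s=d/w$, the process $\exp\{-s\sum\xi_i+(s-s^2/2)\sum E[\xi_i\mid\mathcal F_{i-1}]\}$ is a supermartingale, and Markov's inequality gives Eq. (A-7).

*Proof of Theorem 2.* Statement (i) implies (ii) by bounded convergence. Part 1 below shows that (iii) implies the pointwise assertion and (i). Part 2 shows that (ii) implies (iii).

*Part 1.* We bound the response probability from below by a moving function of compact support. This idea comes from the study of spreading populations (e.g., Weinberger, 1982).

Fix a point $x$ at which all $f_j$ are continuous and $f_*=\max_jf_j(x)>0$. Call category $j$ *best* if $f_j(x)=f_*$. Let $S_n^*$ and $P_n^*$ be the sums of $S_{n,j}$ and $P_{n,j}$ over the best categories. Fix $p\in(0,1)$. We will show that the event

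$$\mathcal E=\{\liminf_nP_n^*(x)\ge p\}$$

has probability 1.

Choose $\gamma>0$ so that $(1+\gamma)f_j(x)\le f_*$ for every category that is not best, and put $\sigma=1+\gamma(1-p)$. Then choose $\delta\in(0,1/4)$ and $\theta\in(0,1)$ so that

$$\sigma(1-\delta)^3(1-2\delta)\ge1+\delta,\qquad\delta^\theta\ge1-\delta.\tag{A-8}$$

*Step 1: The advantage of the best categories.* By Eq. (A-6), throughout a small cube centered at $x$,

$$\sum_{j\text{ best}}q_{i,j}+(1+\gamma)\sum_{j\text{ not best}}q_{i,j}\le(1+\delta/2)f_*(1+J\varepsilon_i).$$

We may also assume that $f_j\ge(1-\delta)f_*$ on this cube for every best $j$. Let $U$ be the concentric cube with half the side.

For $y\in U$, the integral of $\eta_n(y,\cdot)$ outside the larger cube is uniformly $o(V_n)$. The intensities are bounded, and the averages of $\varepsilon_i$ tend to zero. By Lemma 2 and the Borel–Cantelli lemma, with probability 1 the following event holds for all large $n$:

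$$G_n:\qquad|S_n(y)|\,\big[1+\gamma(1-P_n^*(y))\big]\le(1+\delta)f_*A_n\quad\text{for all }y\in U.$$

On $G_n$, for $y\in U$,

$$P_n^*(y)\ge\frac{S_n^*(y)}{(1+\delta)f_*A_n}\qquad\text{and}\qquad P_n^*(y)\ge\min\Big\{p,\ \frac{\sigma S_n^*(y)}{(1+\delta)f_*A_n}\Big\}.\tag{A-9}$$

*Step 2: A comparison function.* Let $\psi(u)=\prod_k(1-|u_k|/b)_+$. For real $s$ and $s'$,

$$\tfrac12\big[(1-|s+s'|)_++(1-|s-s'|)_+\big]\ge(1-\max\{|s|,|s'|\})_+\ge(1-|s|)_+(1-|s'|)_+.$$

Because $K$ is even in each coordinate, averaging over sign changes shows that the convolution satisfies $K*\psi\ge\psi\int K\psi$.

Choose $b$ so large that $\int K\psi>(1-\delta)\kappa$. The continuous function $K*\psi-(1-\delta)\kappa\psi$ is then strictly positive on $[-b,b]^m$, including the boundary. By compactness there is $s>0$ such that

$$(K*\psi)(u+u')\ge(1-\delta)\kappa\psi(u)+s\qquad(\|u\|_\infty\le b,\ \|u'\|_\infty\le s).\tag{A-10}$$

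*Step 3: Seeds and paths.* Choose $c_0>0$ smaller than both $s\delta^2/2$ and one quarter of the side of $U$. Call trial $t$ a *seed* if it stores an exemplar of a best category at a point $x_t$ with

$$|x_{t,k}-x_k|\le c_0\min(1,\rho_{t,k})\quad\text{for every }k.$$

Given the past, this has probability at least $c\,\varepsilon_t\prod_k\min(1,\rho_{t,k})$. By Eq. (4) and the conditional Borel–Cantelli lemma, there are infinitely many seeds with probability 1.

Condition on $\mathcal F_t$, where $t$ is a large seed trial. All constants below, and the lower bound required of $t$, are independent of this history. For $i\ge t$, obtain $x_{i+1}$ from $x_i$ by moving coordinate $k$ a distance $2c_0h_{i,k}/i$ toward $x_k$, stopping on arrival. The total available distance is $2c_0\rho_{t,k}$, so $x_n=x$ for all large $n$. Define

$$\psi_n(y)=\psi\big(H_n^{-1}(y-x_n)\big),\qquad W_n=x_n+H_n[-b,b]^m.$$

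For large $t$, all the windows $W_n$ with $n\ge t$ lie in $U$.

Suppose $t\le\delta n\le i\le n$. By Eq. (A-5), $\|H_n^{-1}(x_n-x_i)\|_\infty\le2c_0/\delta^2\le s$. Since the widths are nonincreasing, $\psi_i(z)\ge\psi(H_n^{-1}(z-x_i))$. Equation (A-10) therefore gives

$$\int\eta_n(y,z)\psi_i(z)\,dz\ge V_n\big[(1-\delta)\kappa\psi_n(y)+s\big]\qquad(y\in W_n).\tag{A-11}$$

*Step 4: Growth along the path.* For a constant $\ell$ to be chosen, set

$$a_n=\min\Big\{p,\ \frac{\ell}{A_t}\Big(\frac nt\Big)^\theta\Big\},\qquad B_n=(1-\delta)^2(1-2\delta)f_*\,a_n\,nV_n.$$

Let $I_n$ be the event that $P_n^*\ge a_n\psi_n$ everywhere, and put $n_0=\lceil2t/\delta\rceil$.

For $n\ge n_0$, let $S_n^\circ(y)$ be the part of $S_n^*(y)$ contributed by trials $i+1$ with $\delta n\le i<n$ and $X_{i+1}\in W_i$. There are at least $(1-2\delta)n$ integers $i$ in this range, and each has $i\ge2t$ and $a_i\ge(1-\delta)a_n$. Suppose $I_i$ holds for all of them. By Eqs. (A-6) and (A-11), for $y\in W_n$ the conditional expectations of the terms of $S_n^\circ(y)$ sum to at least $B_n[(1-\delta)\kappa\psi_n(y)+s]$.

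Say that $(n,y)$ *fails* if all these $I_i$ hold and yet

$$S_n^\circ(y)<B_n\big[(1-\delta)\kappa\psi_n(y)+s/2\big].$$

By Eq. (A-7), for $n\ge n_0$ and $y\in W_n$,

$$\Pr\big((n,y)\text{ fails}\mid\mathcal F_{2t}\big)\le e^{-ca_nA_n}.\tag{A-12}$$

We apply this bound only on a grid. For small $\zeta>0$, use the trials $n_0$ and $n_{l+1}=\lfloor(1+\zeta)n_l\rfloor+1$, $l\ge0$. At each, use the image in $W_{n_l}$ of a fixed finite $\zeta$-net of $[-b,b]^m$. For every $n\ge n_0$ and $y\in W_n$, there is then a grid pair $(n',y')$ with

$$n'\le n\le(1+\zeta)n',\qquad\|H_n^{-1}(y-x_n)-H_{n'}^{-1}(y'-x_{n'})\|_\infty\le\zeta.$$

For each exemplar $z$ counted in $S_{n'}^\circ$, Eq. (A-5) shows that $H_n^{-1}(y-z)$ and $H_{n'}^{-1}(y'-z)$ lie in a fixed bounded set and differ by at most $c\zeta$. Since $\log K$ is Lipschitz on bounded sets,

$$S_n^*(y)\ge(1-c\zeta)S_{n'}^\circ(y').$$

Also $B_n\le(1+c\zeta)B_{n'}$ and $|\psi_n(y)-\psi_{n'}(y')|\le c\zeta$. None of these constants depends on $\ell$, $t$, or $\zeta$.

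Fix $\zeta$ so small that these errors are absorbed by the term $s/2$. If no grid pair fails and $I_i$ holds for $2t\le i<n$, it follows that

$$S_n^*(y)\ge B_n(1-\delta)\kappa\psi_n(y)=(1-\delta)^3(1-2\delta)f_*A_n\,a_n\psi_n(y)\qquad(y\in W_n).$$

If $G_n$ also holds, Eqs. (A-8) and (A-9) now give $I_n$.

The number of grid pairs with $2^lt\le n<2^{l+1}t$ is bounded uniformly in $l$ and $t$. Since $A_n$ is nondecreasing, Eq. (A-12) bounds the conditional probability that any grid pair fails by

$$c'\sum_{l\ge0}\Big[\exp(-c\,\ell\,2^{l\theta})+\exp(-c\,p\,A_{2^lt})\Big].$$

Fix $\ell$ so that the first terms contribute at most $1/4$. Because $A_n/\log n\to\infty$, the second terms contribute at most $1/4$ when $t$ is large.

*Step 5: Starting the induction.* Let $Q=x_t+H_t[-1,1]^m$, which lies in $U$ for large $t$. Suppose that at least $\ell'$ exemplars of best categories have been stored in $Q$ by trial $2t$. For $2t\le n\le n_0$ and $y\in W_n$, Eq. (A-5) gives $S_n^*(y)\ge c\ell'$ and $A_n\le c'A_t$. Also $a_n\le c'\ell/A_t$. By Eq. (A-9), we can fix $\ell'$ so large that $G_n$ implies $I_n$ throughout this range.

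For $t\le i<2t$, the seed alone ensures that $P_i^*\ge c/A_t$ on $Q$ whenever $G_i$ holds. Trial $i+1$ then stores an exemplar of a best category in $Q$ with conditional probability at least $c'/t$. Count a trial as a success if it stores such an exemplar or if $G_i$ fails. The number of successes dominates a binomial variable with parameters $t$ and $c'/t$. Hence there is $c_1>0$, independent of large $t$, such that with probability at least $c_1$ either $\ell'$ such exemplars are stored or one of these $G_i$ fails.

*Step 6: Conclusion.* Let $\mathcal N_t$ be the event that $G_n$ fails for some $n\ge t$. If $I_n$ holds for all large $n$, then $\mathcal E$ occurs, because eventually $a_n=p$ and $\psi_n(x)=1$. Steps 4 and 5 thus show that, at every sufficiently large seed trial $t$,

$$\Pr(\mathcal E\cup\mathcal N_t\mid\mathcal F_t)\ge c_1/2.$$

Fix $t_1$. For $t\ge t_1$ we have $\mathcal N_t\subset\mathcal N_{t_1}$. Therefore, with probability 1, $\Pr(\mathcal E\cup\mathcal N_{t_1}\mid\mathcal F_t)\ge c_1/2$ infinitely often. By Lévy's zero–one law these conditional probabilities converge to the indicator of the event, so $\Pr(\mathcal E\cup\mathcal N_{t_1})=1$. By Step 1, $\Pr(\mathcal N_{t_1})\to0$ as $t_1\to\infty$. Hence $\Pr(\mathcal E)=1$.

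Letting $p$ increase to 1 along a sequence proves the pointwise assertion. In a standard task it applies to $\mu$-almost every $x$. Fubini's theorem and bounded convergence give (i).

*Part 2.* Let every category be uniform on $U=[0,1]^m$. Give category 1 the baserate $2/(J+1)$ and each other category the baserate $1/(J+1)$. This task is standard, and

$$L_n-L^*=\frac1{J+1}\int_U[1-P_{n,1}(x)]\,dx.\tag{A-13}$$

For $y\in U$ and large $n$, we have $cV_n\le\int_U\eta_n(y,z)\,dz\le\kappa V_n$. The total storage intensity on $U$ lies between $1/(J+1)$ and 1, and $q_{i,2}\ge\varepsilon_i/(J+1)$. By Lemma 2, with probability 1 and uniformly on $U$,

$$P_{n,2}\ge\frac cn\sum_{i\le n}\varepsilon_i-o(1).$$

Thus (ii) implies the first condition in Eq. (4).

Now suppose that the series in Eq. (4) converges. For a large $t$ to be chosen, condition on the event $\Omega_t$ that $R_1=2$ and $Y_1=\dots=Y_t=2$. This event has positive probability. On it, the first $t$ stimuli are independent and uniform, and all are stored in category 2.

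The bounds on the total intensity still hold under this conditioning. By Lemma 2, there is $c_2>0$, independent of $t$, such that for large $t$ the events

$$G_n':\qquad|S_n(y)|\ge c_2A_n\quad\text{for all }y\in U$$

hold simultaneously for $n\ge t$ with conditional probability at least $3/4$.

We claim that $t$ can be chosen so that

$$\Pr\big(P_{n,1}(x)\to0\mid\Omega_t\big)\ge\tfrac12\quad\text{for every }x\in U.\tag{A-14}$$

Let $\mathcal K$ be the set of dimensions with finite reach. If $\mathcal K$ is empty, then $\sum\varepsilon_n<\infty$. The first category 1 exemplar can be stored only after an error, and this happens with conditional probability at most $\sum_{n>t}\varepsilon_n$. Equation (A-14) follows.

Otherwise we use an exponential weight, as is customary for branching random walks (Biggins, 1977). For a constant $D>0$, define

$$d_n(z)=\max_{k\in\mathcal K}\frac{(|z_k-x_k|-D\rho_{n,k})_+}{h_{n,k}},\qquad\phi_n(z)=e^{-d_n(z)/2}.$$

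These functions have four properties.

1. $\phi_{n+1}\le\phi_n$, and $\phi_{n+1}(z)\le e^{-D/(2n)}\phi_n(z)$ whenever $\phi_n(z)<1$. This follows from $\rho_{n,k}-\rho_{n+1,k}=h_{n,k}/n$ and $h_{n+1,k}\le h_{n,k}$.

2. $\int\eta_n(y,z)\phi_n(y)\,dy\le cV_n\phi_n(z)$, with $c$ independent of $D$. This follows from Eq. (A-1) and $|d_n(y)-d_n(z)|\le\|H_n^{-1}(y-z)\|_\infty$.

3. $\int_U\phi_n\le c_D\prod_{k\in\mathcal K}\rho_{n,k}$. Indeed, the maximum defining $d_n$ is at least $1/m$ times the sum. Coordinate $k\in\mathcal K$ then contributes a factor of at most $2D\rho_{n,k}+4mh_{n,k}\le(2D+4m)\rho_{n,k}$.

4. $\eta_n(x,z)\le e\,\phi_n(z)$, by Eq. (A-1).

Let $\Phi_n$ be the sum of $\phi_n$ over the category 1 exemplars stored by trial $n$, so that $\Phi_t=0$. Let $\tau$ be the first $n\ge t$ at which $\Phi_n\ge1$ or $G_n'$ fails. For $t\le n<\tau$, every term of $\Phi_n$ is less than 1. Properties 1–3 and Eq. (A-6) give

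$$\begin{aligned}E[\Phi_{n+1}\mid\mathcal F_n]&\le e^{-D/(2n)}\Phi_n+\int_U\phi_{n+1}(y)\Big[\varepsilon_{n+1}+\frac{S_{n,1}(y)}{c_2A_n}\Big]dy\\&\le\Big(e^{-D/(2n)}+\frac{c_3}{n}\Big)\Phi_n+c_D\,\varepsilon_{n+1}\prod_{k\in\mathcal K}\rho_{n+1,k},\end{aligned}$$

where $c_3$ does not depend on $D$, $t$, or $x$. Take $D=4c_3$ and $t\ge D$. The coefficient of $\Phi_n$ is then at most 1. Consequently, for all $n\ge t$,

$$E[\Phi_{\min(n,\tau)}\mid\Omega_t]\le c_D\sum_{i>t}\varepsilon_i\prod_{k\in\mathcal K}\rho_{i,k}.$$

For large $t$, the sum is a tail of the series in Eq. (4). We can therefore choose $t$, independently of $x$, so that the right side is at most $1/4$. Markov's inequality and the bound for the events $G_n'$ give $\Pr(\tau=\infty\mid\Omega_t)\ge1/2$. When $\tau=\infty$, property 4 gives $P_{n,1}(x)\le e/(c_2A_n)\to0$. This proves Eq. (A-14).

By Eq. (A-13) and Fatou's lemma,

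$$\liminf_n\,(EL_n-L^*)\ge\frac{\Pr(\Omega_t)}{2(J+1)}>0,$$

so (ii) fails. ∎

*Proof of Corollary 2.* In (a), the schedule is regular and $\rho_{n,k}\sim n^{-\beta_k}/\beta_k$. The two conditions in Eq. (4) become $a>0$ and $a+\sum_k\beta_k\le1$. In (b), every reach is infinite, so the series in Eq. (4) is $\sum\varepsilon_n$. ∎

## REFERENCES

Aha, D. W., Kibler, D., & Albert, M. K. (1991). Instance-based learning algorithms. *Machine Learning*, **6**, 37–66.

Ashby, F. G., & Alfonso-Reese, L. A. (1995). Categorization as probability density estimation. *Journal of Mathematical Psychology*, **39**, 216–233.

Ashby, F. G., & Rosedahl, L. (2017). A neural interpretation of exemplar theory. *Psychological Review*, **124**, 472–482.

Athreya, K. B., & Karlin, S. (1968). Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. *Annals of Mathematical Statistics*, **39**, 1801–1817.

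Beggs, A. W. (2005). On the convergence of reinforcement learning. *Journal of Economic Theory*, **122**, 1–36.

Biggins, J. D. (1977). Chernoff's theorem in the branching random walk. *Journal of Applied Probability*, **14**, 630–636.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society*, **85**, 219–227.

Cover, T. M., & Hart, P. E. (1967). Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, **13**, 21–27.

Dasgupta, S. (2012). Consistency of nearest neighbor classification under selective sampling. In *Proceedings of the 25th Annual Conference on Learning Theory*.

Devroye, L., & Krzyżak, A. (1989). An equivalence theorem for $L_1$ convergence of the kernel regression estimate. *Journal of Statistical Planning and Inference*, **23**, 71–82.

Devroye, L., & Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Annals of Statistics*, **8**, 231–239.

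Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, **3**, 100–118.

Greblicki, W., Krzyżak, A., & Pawlak, M. (1984). Distribution-free pointwise consistency of kernel regression estimate. *Annals of Statistics*, **12**, 1570–1575.

Kulkarni, S. R., Posner, S. E., & Sandilya, S. (2002). Data-dependent $k_n$-NN and kernel estimators consistent for arbitrary processes. *IEEE Transactions on Information Theory*, **48**, 2785–2788.

Mailler, C., & Villemonais, D. (2020). Stochastic approximation on noncompact measure spaces and application to measure-valued Pólya processes. *Annals of Applied Probability*, **30**, 2393–2438.

Medin, D. L., & Schaffer, M. M. (1978). Context theory of classification learning. *Psychological Review*, **85**, 207–238.

Nosofsky, R. M. (1986). Attention, similarity, and the identification–categorization relationship. *Journal of Experimental Psychology: General*, **115**, 39–57.

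Qian, W., & Yang, Y. (2016). Kernel estimation and model combination in a bandit problem with covariates. *Journal of Machine Learning Research*, **17**(149), 1–37.

Spiegelman, C., & Sacks, J. (1980). Consistent window estimation in nonparametric regression. *Annals of Statistics*, **8**, 240–246.

Tupper, P. F. (2015). Exemplar dynamics and sound merger in language. *SIAM Journal on Applied Mathematics*, **75**, 1469–1492.

Weinberger, H. F. (1982). Long-time behavior of a class of biological models. *SIAM Journal on Mathematical Analysis*, **13**, 353–396.

Yang, Y., & Zhu, D. (2002). Randomized allocation with nonparametric estimation for a multi-armed bandit problem with covariates. *Annals of Statistics*, **30**, 100–121.
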